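# Multiple stochastic integrals for transforms of Gaussian processes with a covariance measure: a sharp smoothness condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a centered Gaussian process on $[0,1]$ whose covariance function is continuous and of bounded variation. Borisov and Bystrov constructed $k$-fold stochastic integrals for such processes from the covariance measure of the product noise, and remarked that polynomial transforms $F(G)$ can be treated as well. We determine how far this can be extended. The $k$-fold product noise of $F(G)$ has a covariance measure for every such $G$ of unit variance if and only if $F$ belongs to the Gaussian Sobolev space $W^{2,2k}$.

The first part contains the examples that prove necessity. It also shows that, if $F'$ is allowed any concave modulus of continuity weaker than the Lipschitz one, then for some $F$ and $G$ even univariate integral sums diverge in probability.

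The second part proves that two derivatives suffice for every multiplicity $k$, and gives an explicit $L_2$-space of integrable kernels.

## 1. Transforms of Gaussian processes for which stochastic integrals do not exist.

### *1.1. Introduction and statement of the main results.*

Let $\mathfrak M$ be the semiring of the intervals $(s,t]$ and $[0,t]$ in $[0,1]$. A random process $\xi$ generates the noise $\mu((s,t]):=\xi(t)-\xi(s)$, $\mu([0,t]):=\xi(t)-\xi(0)$. A *step function* on $[0,1]^k$ is a finite linear combination of indicators of boxes $A_1\times\dots\times A_k$ with $A_i\in\mathfrak M$. Its *integral sum* $\eta_k(f)$ is defined by linearity from

$$\eta_k(I_{A_1\times\dots\times A_k}):=\mu(A_1)\cdots\mu(A_k).$$

Put $m_r(A_1\times\dots\times A_r):=\mathbf E\,\mu(A_1)\cdots\mu(A_r)$. For the $k$-fold product noise, the Main Assumption of Borisov and Bystrov [2] reads as follows.

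**Condition $(M_k)$.** The variables $\xi(t)$ have finite moments of order $2k$, and $m_{2k}$ extends to a finite signed Borel measure on $[0,1]^{2k}$.

Under this condition every step function satisfies

$$\mathbf E\,\eta_k(f)^2=\int f(s)f(t)\,m_{2k}(ds\times dt).\tag{1}$$

The multiple integral of a general kernel is then obtained as a mean-square limit of integral sums.

**The integrating processes.** Let $\mathcal G$ be the class of centered Gaussian processes on $[0,1]$ with a continuous covariance function of bounded variation. The latter means that the sums of the absolute double differences over all grids are bounded. For $G\in\mathcal G$ let $m$ be the covariance measure of its increments, and let $V:=|m|([0,1]^2)$. As in [2], we call $G$ *regular* if $m$ has a density; here it is always a Lebesgue density. Let $\mathcal G_1$ be the subclass with $\mathbf EG(t)^2\equiv1$.

By the pairing formula for Gaussian moments, every $G\in\mathcal G$ satisfies $(M_k)$ for all $k$. In [2, Section 1.2.2] it is stated, without details, that polynomial transforms of Gaussian processes can be handled in a similar way. We ask for which functions $F$ the construction applies to

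$$\xi(t):=F(G(t)).$$

The closest earlier results fall into four groups.

**I.** *Multiple integrals for nonorthogonal Gaussian noises*: S. Huang and S. Cambanis, 1978 [8]; A. Dasgupta and G. Kallianpur, 1999 [7]; I. S. Borisov and A. A. Bystrov, 2006 [2].

**II.** *Univariate calculus for processes with a covariance measure*: I. Kruk, F. Russo and C. A. Tudor, 2007 [9]. They prove an Itô formula for $F(G)$ when $F\in C^2$ and $F''$ is bounded.

**III.** *Non-Gaussian product noises*: E. Perkins, 1985 [11], constructed a continuous martingale for which double integrals of bounded nonrandom kernels cannot be defined. I. S. Borisov and S. E. Khrushchev, 2014, 2016 [3, 4], constructed multiple integrals from series expansions of the integrating process and of products of its increments.

**IV.** *Transforms preserving a class of integrators*: E. Çinlar, J. Jacod, P. Protter and M. J. Sharpe, 1980 [6]. A function of a Wiener process is a semimartingale if and only if the function is a difference of convex functions.

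Our first theorem is a counterpart of the last result for condition $(M_k)$. Let $\gamma$ be the standard normal law, and let $\|\cdot\|_p$ denote the norm in $L_p(\gamma)$ or in $L_p(\Omega,\mathbf P)$. The space $W^{2,p}$ consists of the functions that coincide a.e. with a function $F\in C^1$ such that $F'$ is locally absolutely continuous and $F,F',F''\in L_p(\gamma)$.

**Theorem 1.** *Let $k\ge1$, let $F\in L_{2k}(\gamma)$ be a Borel function, and let $\xi=F(G)$. The following are equivalent:*

(a) *$F\in W^{2,2k}$;*

(b) *for every $G\in\mathcal G_1$, the process $\xi$ satisfies $(M_k)$;*

(c) *for every $G\in\mathcal G_1$, we have $\mathbf E\,\eta_k(f_j)^2\to0$ whenever the step functions $f_j$ tend to zero uniformly.*

*If* (a) *fails, then there are a regular $G\in\mathcal G_1$ with continuous paths and step functions $f_j\to0$ uniformly such that $\mathbf E\,\eta_k(f_j)^2\to\infty$.*

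Condition (c) does not mention covariance measures. So, beyond $W^{2,2k}$, no other mean-square construction that is continuous in the kernel under uniform convergence can cover the whole class $\mathcal G_1$.

**Corollary.** *Let $\alpha>0$. The process $|G(t)|^\alpha$ satisfies $(M_k)$ for all $G\in\mathcal G_1$ if and only if*

$$\alpha>2-\frac1{2k}.$$

Indeed, these are exactly the $\alpha$ for which $|x|^\alpha\in W^{2,2k}$. In particular, $|G(t)|$ need not have a covariance measure. For $\alpha=2-1/(2k+2)$ we obtain a continuous process with all moments finite that satisfies $(M_1),\dots,(M_k)$ but not $(M_{k+1})$. For centered Gaussian processes with continuous covariance, by contrast, $(M_1)$ implies all the other conditions [2, Remark 4].

On the scale of moduli of continuity there is a dichotomy.

**Theorem 2.** *Let $\omega$ be a concave nondecreasing function on $[0,\infty)$ with $\omega(0)=0$. Consider the functions $F\in C^1$ such that*

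$$|F'(x)-F'(y)|\le\omega(|x-y|).\tag{2}$$

1) *If $\omega(u)/u$ is bounded, then $F(G)$ satisfies $(M_k)$ for every such $F$, every $G\in\mathcal G$ and every $k$.*

2) *Otherwise there are a bounded $F$ satisfying* (2), *a regular $G\in\mathcal G_1$ with continuous paths, and step functions $g_j\to0$ uniformly on $[0,1]$ such that $|\eta_1(g_j)|\to\infty$ in probability.*

Write $g^{\otimes k}(t):=g(t_1)\cdots g(t_k)$. Since $\eta_k(g^{\otimes k})=\eta_1(g)^k$, in the second case the integral sums of every multiplicity diverge.

**Remark 1.** The necessity in Theorem 1 refers to the class $\mathcal G_1$, and the process in the example depends on $F$. For a fixed process less smoothness may suffice. For convergence in probability we prove only the dichotomy of Theorem 2, not a criterion for an individual $F$.

The implication (b)$\Rightarrow$(c) follows from (1). The implication (a)$\Rightarrow$(b) and item 1) of Theorem 2 are contained in Theorem 3 of Section 2. The remaining assertions are proved in the next subsection.

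### *1.2. Construction of the examples.*

#### 1.2.1. A Gaussian process made of small excursions.

Let $Z$ and $Z_{jl}$, $j,l\ge1$, be independent standard normal variables.

**Lemma 1.** *Let $\varepsilon_j\in(0,1)$ and natural numbers $N_j$ satisfy $\Lambda:=\sum_jN_j\varepsilon_j^2<\infty$. Then there are a regular $G\in\mathcal G_1$ with continuous paths and sets $\Gamma_j$, each a finite union of intervals from $\mathfrak M$, such that for every Borel function $F$ and $\xi=F(G)$,*

$$\eta_1(I_{\Gamma_j})=\Sigma_j:=\sum_{l\le N_j}\Big[F\Big(\sqrt{1-\varepsilon_j^2}\,Z+\varepsilon_jZ_{jl}\Big)-F(Z)\Big].$$

*Proof.* Divide $(2^{-j},2^{1-j}]$ into $N_j$ equal intervals $J_{jl}\in\mathfrak M$. Let $e_{jl}$ be the continuous function that vanishes outside $J_{jl}$, equals $\varepsilon_j$ at its midpoint, and is linear on each half. Put

$$c(t):=\Big(1-\sum_{j,l}e_{jl}(t)^2\Big)^{1/2},\qquad G(t):=c(t)Z+\sum_{j,l}e_{jl}(t)Z_{jl}.$$

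Then $\mathbf EG(t)^2\equiv1$, and the covariance function is $c(s)c(t)+\sum e_{jl}(s)e_{jl}(t)$. It is continuous because $\varepsilon_j\to0$. The function $c$ is absolutely continuous, with

$$\int_0^1|c'|=2\sum_jN_j\Big(1-\sqrt{1-\varepsilon_j^2}\Big)\le2\Lambda .$$

Also $\int|e_{jl}'|=2\varepsilon_j$. Hence $m$ has the density $c'(s)c'(t)+\sum e'_{jl}(s)e'_{jl}(t)$, whose $L_1$-norm is at most $4\Lambda^2+4\Lambda$.

The paths are continuous on $(0,1]$. They are a.s. continuous at zero because the series $\sum_j\sum_{l\le N_j}\varepsilon_j^2Z_{jl}^2$ converges a.s.

Finally, let $\Gamma_j$ be the union of the left halves of the intervals $J_{jl}$, $l\le N_j$. Over each such half, $G$ moves from $Z$ to $\sqrt{1-\varepsilon_j^2}\,Z+\varepsilon_jZ_{jl}$. This gives the formula. □

Introduce the Mehler operator $P_\varepsilon F(z):=\mathbf EF(\sqrt{1-\varepsilon^2}\,z+\varepsilon Z)$. Then

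$$\mathbf E(\Sigma_j\mid Z)=N_j\,(P_{\varepsilon_j}F-F)(Z).\tag{3}$$

This explains why a second derivative is needed. An excursion of height $\varepsilon$ adds only about $\varepsilon^2$ to the variation of the covariance. On its way out it produces a second-order drift of $F(G)$, which is cancelled on the way back. A kernel supported on the outward parts collects these drifts.

#### 1.2.2. Necessity in Theorem 1.

Let $p=2k$, and suppose first that

$$\sup_{0<\varepsilon<1}\varepsilon^{-2}\|P_\varepsilon F-F\|_p<\infty.\tag{4}$$

We deduce that $F\in W^{2,p}$ by the usual saturation argument for semigroups [5]. Along some sequence $\varepsilon\to0$, the functions $\varepsilon^{-2}(P_\varepsilon F-F)$ converge weakly in $L_p(\gamma)$ to a function $U$. The operator $P_\varepsilon$ multiplies the $n$th Hermite coefficient by $(1-\varepsilon^2)^{n/2}$. So the $n$th coefficient of $U$ is $-n/2$ times that of $F$. Therefore

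$$F=(I-L)^{-1}(F-2U),\qquad L:=\frac{d^2}{dx^2}-x\frac d{dx}.$$

By Meyer's theorem, $(I-L)^{-1}$ maps $L_p(\gamma)$ onto $W^{2,p}$ for $1<p<\infty$ (see [10, Section 1.5]). Thus $F\in W^{2,p}$.

Now let $F\notin W^{2,p}$. Then (4) fails, and we can choose $\varepsilon_j$ with

$$\|P_{\varepsilon_j}F-F\|_p\ge8^j\varepsilon_j^2 .$$

The left-hand side is at most $2\|F\|_p$, so $\sum\varepsilon_j^2<\infty$. Hence Lemma 1 applies with $N_j:=\lceil2^{-j}\varepsilon_j^{-2}\rceil$. By (3) and Jensen's inequality, $\|\Sigma_j\|_p\ge4^j$.

Put $f_j:=(2^{-j}I_{\Gamma_j})^{\otimes k}$. Then $f_j\to0$ uniformly, whereas

$$\mathbf E\,\eta_k(f_j)^2=\|2^{-j}\Sigma_j\|_p^p\ge2^{jp}\to\infty .$$

This proves (c)$\Rightarrow$(a) and the last assertion of Theorem 1. □

#### 1.2.3. Divergence in probability.

We prove item 2) of Theorem 2. By concavity, $\omega(u)/u$ is nonincreasing, so it tends to infinity as $u\to0$. Put $c_j:=2^{j^2}$ and $\lambda_0:=1$. Choose an increasing sequence $\lambda_j\ge2^j$ such that

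$$2^{j+1}c_j\le\lambda_j\,\omega(1/\lambda_j),\qquad c_j\lambda_j^{-2}\le2^{-j}\lambda_{j-1}^{-2}.\tag{5}$$

Define

$$F(x):=\sum_{j\ge1}\varphi_j(x),\qquad \varphi_j(x):=c_j\lambda_j^{-2}\cos\lambda_jx .$$

By (5), $F$ is bounded, $F\in C^1$ and $|F'|\le\omega(1)$. For $u=|x-y|$, monotonicity and concavity of $\omega$ give

$$|\varphi_j'(x)-\varphi_j'(y)|\le2c_j\min(u,1/\lambda_j)\le2^{-j}\omega(u).$$

Hence (2) holds.

Apply Lemma 1 with $\varepsilon_j:=1/\lambda_j$ and $N_j:=\lceil2^{-j}\lambda_j^2\rceil$. Note that $N_j\varepsilon_j^2\le2^{1-j}$. We estimate the three parts of $P_{\varepsilon_j}F-F$.

For $i<j$, Taylor's formula gives

$$|P_{\varepsilon_j}\varphi_i-\varphi_i|(z)\le\varepsilon_j^2\big(|z|\sup|\varphi_i'|+\sup|\varphi_i''|\big)\le\lambda_j^{-2}c_i(1+|z|).$$

By (5), the terms with $i>j$ contribute at most $2\sum_{i>j}c_i\lambda_i^{-2}\le2\lambda_j^{-2}$.

For $i=j$ we have

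$$P_{\varepsilon_j}\varphi_j(z)=e^{-1/2}c_j\lambda_j^{-2}\cos\Big(\lambda_j\sqrt{1-\varepsilon_j^2}\,z\Big),$$

and this cosine differs from $\cos\lambda_jz$ by at most $|z|/\lambda_j$.

Since $\sum_{i<j}c_i=o(c_j)$, we conclude that, almost surely,

$$\lambda_j^2c_j^{-1}(P_{\varepsilon_j}F-F)(Z)=-(1-e^{-1/2})\cos\lambda_jZ+o(1).$$

The law of $\cos\lambda_jZ$ converges to the arcsine law, which has no atom at zero. Moreover,

$$2^{-j}N_j\lambda_j^{-2}c_j\ge4^{-j}c_j\to\infty.$$

So, by (3), $2^{-j}|\mathbf E(\Sigma_j\mid Z)|\to\infty$ in probability.

Given $Z$, the summands of $\Sigma_j$ are independent. Since $|F'|\le\omega(1)$,

$$\operatorname{Var}(\Sigma_j\mid Z)\le N_j\varepsilon_j^2\,\omega(1)^2\to0 .$$

Thus the functions $g_j:=2^{-j}I_{\Gamma_j}$ have the required properties. □

## 2. Covariance measures of transformed Gaussian noises.

In this Section we show that the obstruction found above is the only one.

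A *matching* $\pi$ of $\{1,\dots,k\}$ is a family, possibly empty, of disjoint pairs of indices. Let $R(\pi)$ be the set of unpaired indices. Introduce the finite measures

$$\nu(A):=|m|(A\times[0,1]),\qquad \rho_k(dt):=\sum_\pi\ \prod_{\{i,j\}\in\pi}|m|(dt_i\times dt_j)\prod_{i\in R(\pi)}\nu(dt_i).$$

**Theorem 3.** *Let $k\ge1$, $G\in\mathcal G$ and $\xi=F(G)$. Assume one of the following:*

(i) *$G\in\mathcal G_1$ and $F\in W^{2,2k}$;*

(ii) *$F\in C^1$, $F'$ is locally absolutely continuous, and $|F''|$ is bounded a.e. by a polynomial.*

*Then $(M_k)$ holds, and for every Borel kernel $f$ on $[0,1]^k$,*

$$\int|f(s)f(t)|\,|m_{2k}|(ds\times dt)\le C\int f^2\,d\rho_k,\tag{6}$$

*where $C$ does not depend on $f$. In case* (i) *one can take $C=C(k,V)\,(\|F'\|_{2k}+\|F''\|_{2k})^{2k}$. Consequently, $\eta_k$ extends to a bounded linear operator from $L_2(\rho_k)$ to $L_2(\Omega,\mathbf P)$.*

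**Remark 2.** The Gaussian limit $Y$ of the empirical process in [2, Theorem 2] has a covariance measure equal to the Lebesgue measure on the diagonal plus a measure with bounded density. For this process $\int f^2d\rho_k\le C\|f\|_0^2$, where $\|\cdot\|_0$ is the combined norm (7) of [2]. So, under (ii), the multiple integral with respect to $F(Y)$ exists on the whole space $S_0$ of that paper. For $k=1$ and $F(x)=x$, inequality (6) is Lemma 5.7 of [9].

**Remark 3.** For $k=1$ and unit variance, direct Gaussian integration by parts produces only $F'$ and $F''$. For general $k$ it can put $2k$ derivatives on a single factor $F(G(t_j))$. Lemma 2 below redistributes the derivatives so that no factor receives more than two. It rests on the vanishing of the determinant of a matrix with zero row sums, the fact familiar from the matrix-tree theorem.

*Proof of Theorem 3.* Put $r:=2k$, and let $\sigma\ge1$ satisfy $\mathbf EG(t)^2\le\sigma^2$ for all $t$. We take $\sigma=1$ in case (i). The proof consists of three steps. In the first two, $F$ is infinitely differentiable and all its derivatives have polynomial growth.

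**Step I. A finite-dimensional estimate.** Let $h_1,\dots,h_r$ and $u_1,\dots,u_r$ be vectors of a Euclidean space, with $|h_j|\le\sigma$. Put

$$E:=\operatorname{span}(h_1,\dots,h_r),\qquad w_i:=\max_j|\langle u_i,h_j\rangle|.$$

Consider a set $R\subset\{1,\dots,r\}$ with a linear order $\prec$. For $i\in R$, let $\Pi_i$ be the orthogonal projection onto the span of those $h_j$ for which $j\notin R$ or $j\prec i$. The essential point is that $\Pi_i$ involves neither $h_i$ nor the vectors with later indices.

For commuting variables $D_1,\dots,D_r$ and a vector $u$, put $\ell(u):=\sum_j\langle u,h_j\rangle D_j$.

**Lemma 2.** *For every $R\subset\{1,\dots,r\}$, the polynomial $\prod_{i\in R}\ell(u_i)$ is a sum of at most $C(r)$ terms of the form*

$$c\,\prod_{j\in Q}D_j\prod_{i\in R\setminus Q}\ell(p_i),\qquad Q\subset R,\quad p_i\in E,\quad c\in\mathbb R.\tag{7}$$

*For each term there is a linear order on $R$ such that*

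$$|c|\prod_{i\in R\setminus Q}|p_i|\le C(r,\sigma)\prod_{i\in R}\big(w_i+|\Pi_iu_i|\big).\tag{8}$$

*Proof.* We use induction on $|R|$, the empty set being trivial. For $i\in R$, let $p_i$ be the orthogonal projection of $u_i$ onto the span of the $h_j$ with $j\notin R$. Put $b_{ij}:=\langle u_i-p_i,h_j\rangle$. Then $b_{ij}=0$ for $j\notin R$, so

$$\ell(u_i)=\ell(p_i)+\sum_{j\in R}b_{ij}D_j,\qquad |b_{ij}|\le w_i+\sigma|p_i|.\tag{9}$$

Consider the matrix

$$B:=\big(\delta_{ij}\,\ell(p_i)+b_{ij}D_j\big)_{i,j\in R}.$$

By (9), the matrix $\operatorname{diag}(\ell(u_i))_{i\in R}-B$ has zero row sums, so its determinant vanishes. Expanding it in the principal minors $\det B_T$ of $B$, we obtain

$$\prod_{i\in R}\ell(u_i)=\sum_{\emptyset\ne T\subset R}(-1)^{|T|+1}\det B_T\prod_{i\in R\setminus T}\ell(u_i).\tag{10}$$

The same expansion, applied to $B_T$, gives

$$\det B_T=\sum_{Q\subset T}\det(b_{ij})_{i,j\in Q}\ \prod_{j\in Q}D_j\prod_{i\in T\setminus Q}\ell(p_i).\tag{11}$$

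Apply the induction hypothesis to the last product in (10). The variables $D_j$ it supplies have $j\in R\setminus T$, while those in (11) have $j\in T$. So every resulting term has the form (7).

For each term, extend the order on $R\setminus T$ to $R$ by placing the elements of $T$ first, in any order. The projections $\Pi_i$ with $i\in R\setminus T$ do not change. For $i\in T$ we have $|p_i|\le|\Pi_iu_i|$. By (9), the determinant in (11) is at most $|Q|!\prod_{i\in Q}(w_i+\sigma|p_i|)$ in absolute value. This proves (8). □

Let $X$ be a standard Gaussian vector in the ambient space, and let $G_j:=\langle h_j,X\rangle$.

**Lemma 3.** *Let $\|F'(G_j)\|_r+\|F''(G_j)\|_r\le K$ for all $j$. Then*

$$\Big|\mathbf E\prod_{i\le r}F'(G_i)\langle u_i,X\rangle\Big|\le C(r,\sigma)K^r\sum_\pi\prod_{\{i,j\}\in\pi}|\langle u_i,u_j\rangle|\ \sum_\prec\prod_{i\in R(\pi)}\big(w_i+|\Pi_iu_i|\big),\tag{12}$$

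*where $\pi$ runs over the matchings of $\{1,\dots,r\}$ and $\prec$ over the linear orders on $R(\pi)$.*

*Proof.* For $Q\subset\{1,\dots,r\}$ put

$$\Psi_Q(x):=\prod_{j\in Q}F''(\langle h_j,x\rangle)\prod_{j\notin Q}F'(\langle h_j,x\rangle).$$

Repeated use of the identity $\mathbf E\langle u,X\rangle\Psi(X)=\mathbf E\,\partial_u\Psi(X)$ shows that the expectation in (12) equals

$$\sum_\pi\prod_{\{i,j\}\in\pi}\langle u_i,u_j\rangle\ \mathbf E\Big(\prod_{i\in R(\pi)}\partial_{u_i}\Big)\Psi_\emptyset(X).$$

Fix $\pi$ and write $R:=R(\pi)$. Interpret $D_j$ as differentiation of the $j$th factor of $\Psi_\emptyset$ in its argument. By the chain rule, $\partial_u$ then acts as $\ell(u)$. By Lemma 2, the last expectation is a sum of terms

$$c\,\mathbf E\Big(\prod_{i\in R\setminus Q}\partial_{p_i}\Big)\Psi_Q(X).\tag{13}$$

The function $\Psi_Q(X)$ depends only on the projection $X_E$ of $X$ onto $E$, and $p_i\in E$. Integrate by parts in $E$, moving all the derivatives $\partial_{p_i}$ onto the Gaussian density. Since $\dim E\le r$ and $|R\setminus Q|\le r-|Q|$, the absolute value of (13) is at most

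$$C(r)\,|c|\prod_{i\in R\setminus Q}|p_i|\ \ \mathbf E\Big[(1+|X_E|)^{r-|Q|}\,|\Psi_Q(X)|\Big].$$

By Hölder's inequality, the last expectation does not exceed

$$\prod_{j\in Q}\|F''(G_j)\|_r\prod_{j\notin Q}\big\|(1+|X_E|)F'(G_j)\big\|_r .$$

In view of (8), it remains to prove that

$$\big\|(1+|X_E|)F'(G_j)\big\|_r\le C(r,\sigma)K.\tag{14}$$

This is clear if $h_j=0$. Otherwise write $G_j=sZ$ with $s=|h_j|$. Then $|X_E|\le|Z|+|X'|$, where $X'$ is a standard Gaussian vector of dimension less than $r$, independent of $Z$.

Put $\varphi(z):=F'(sz)$ and $y:=\|Z\varphi(Z)\|_r$. Since $r$ is even, integration by parts and Hölder's inequality give

$$y^r=(r-1)\mathbf EZ^{r-2}\varphi^r+r\,\mathbf EZ^{r-1}\varphi^{r-1}\varphi'\le(r-1)y^{r-2}\|\varphi\|_r^2+r\,y^{r-1}\|\varphi'\|_r .$$

Hence $y\le r(\|\varphi\|_r+\|\varphi'\|_r)\le r\sigma K$, and (14) follows. □

**Step II. Summation over a partition.** Fix points $0=\tau_0<\dots<\tau_n=1$, and let $A_1,\dots,A_n\in\mathfrak M$ be the corresponding cells. Represent the joint law of the values $G(\tau_a)$ as that of $\langle x_a,X\rangle$, with $X$ a standard Gaussian vector. Put

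$$u(a):=x_a-x_{a-1},\qquad h(a,\theta):=x_{a-1}+\theta u(a),\qquad v_a:=\nu(A_a).$$

Since $\langle u(a),u(b)\rangle=m(A_a\times A_b)$, we have

$$\sum_b|\langle u(a),u(b)\rangle|\le v_a,\qquad |\langle u(a),h(b,\theta)\rangle|\le v_a+|\langle u(a),x_0\rangle|\quad(0\le\theta\le1).\tag{15}$$

If $v_a=0$, then $u(a)=0$ and the cell contributes nothing. We omit such cells from all sums.

We shall need the Bessel-type inequality

$$\sum_a\frac{\langle u(a),e\rangle^2}{v_a}\le|e|^2\quad\text{for every vector }e.\tag{16}$$

To prove it, denote its left-hand side by $H$ and put $d_a:=\langle u(a),e\rangle/v_a$. By (15), $|\sum d_au(a)|^2\le\sum d_a^2v_a=H$. Hence $H=\langle\sum d_au(a),e\rangle\le H^{1/2}|e|$, which gives (16).

For $\mathbf a=(a_1,\dots,a_r)$ put $A_{\mathbf a}:=A_{a_1}\times\dots\times A_{a_r}$. By the Newton–Leibniz formula,

$$m_r(A_{\mathbf a})=\int_{[0,1]^r}\mathbf E\prod_{i\le r}F'\big(\langle h(a_i,\theta_i),X\rangle\big)\langle u(a_i),X\rangle\,d\theta .$$

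Apply Lemma 3 with $h_i=h(a_i,\theta_i)$, $u_i=u(a_i)$ and

$$K:=\sup_{a,\theta}\Big(\|F'(|h(a,\theta)|Z)\|_r+\|F''(|h(a,\theta)|Z)\|_r\Big).\tag{17}$$

Fix $\theta$, $\pi$, $\prec$ and the values $a_j$ of the paired indices. By (15), for $i\in R=R(\pi)$,

$$w_i+|\Pi_iu_i|\le\beta_i:=v_{a_i}+|\langle u(a_i),x_0\rangle|+|\Pi_iu(a_i)| .$$

The projection $\Pi_i$ has rank at most $r$. It depends neither on $a_i$ nor on the $a_j$ with $j\succ i$. Applying (16) to $x_0$ and to an orthonormal basis of the range of $\Pi_i$, we obtain

$$\sum_{a_i}\frac{\beta_i^2}{v_{a_i}}\le3(V+\sigma^2+r).$$

Summing successively from the last index of $R$ to the first gives

$$\sum_{(a_i)_{i\in R}}\ \prod_{i\in R}\frac{\beta_i^2}{v_{a_i}}\le\big(3(V+\sigma^2+r)\big)^{|R|}.\tag{18}$$

Let $\phi$ be a function on $[0,1]^r$ taking the constant value $\phi_{\mathbf a}$ on each box $A_{\mathbf a}$. Multiply (12) by $|\phi_{\mathbf a}|$ and sum over the unpaired indices, using the Cauchy–Schwarz inequality and (18). Then sum over the paired indices and integrate in $\theta$. We arrive at the main estimate

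$$\sum_{\mathbf a}|\phi_{\mathbf a}|\,|m_r(A_{\mathbf a})|\le C(r,\sigma,V)K^r\sum_\pi\int\Big(\int\phi^2\prod_{i\in R(\pi)}\nu(dt_i)\Big)^{1/2}\prod_{\{i,j\}\in\pi}|m|(dt_i\times dt_j).\tag{19}$$

**Step III. Passage to the limit.** First we remove the extra smoothness of $F$.

In case (i), the mean-square continuity of $G$ gives $1/2\le|h(a,\theta)|\le1$ for all sufficiently fine partitions. For $s\in[1/2,1]$, the density of $sZ$ is at most twice that of $Z$. So the quantity (17) is at most $2(\|F'\|_r+\|F''\|_r)$. Smooth compactly supported functions are dense in $W^{2,r}$. For a fixed partition, the left-hand side of (19) is continuous in $F\in L_r(\gamma)$. Hence, for all sufficiently fine partitions, (19) holds for every $F\in W^{2,r}$ with $K=2(\|F'\|_r+\|F''\|_r)$.

In case (ii), convolve $F$ with a smooth compactly supported approximate identity. The first two derivatives of the approximations have a common polynomial bound. So (17) is bounded uniformly over the approximations and the partitions, and (19) again passes to the limit.

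Now take $\phi\equiv1$ in (19). Refining a grid does not decrease the sum on the left. Therefore the function

$$M(t):=\mathbf E\prod_{i\le r}\big(\xi(t_i)-\xi(0)\big)$$

has bounded Vitali variation. It vanishes when any coordinate is zero. It is also continuous, because $\xi$ is continuous in $L_r$. In case (i) this follows by approximating $F$ in $L_r(\gamma)$ by bounded Lipschitz functions, and in case (ii) from the polynomial growth of $F'$.

A function with these three properties is the distribution function of a finite signed measure (see, for example, [1, Theorem 3]). Thus $(M_k)$ holds.

To prove (6), let $f$ be a step function and take

$$\phi(t):=f(t_1,\dots,t_k)\,f(t_{k+1},\dots,t_{2k}).$$

As the partitions are refined, the left-hand side of (19) increases to that of (6). For a fixed $\pi$, the square root in (19) factors as $I_1I_2$. Here $I_1^2$ is the integral of $f^2(t_1,\dots,t_k)$ with respect to $\nu$ in its unpaired variables, and $I_2^2$ is defined in the same way for the last $k$ variables.

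Integrate $I_1^2$ with respect to $\prod_{\{i,j\}\in\pi}|m|(dt_i\times dt_j)$. There are three kinds of pairs:

- a pair inside the first $k$ indices keeps its factor $|m|$;
- a pair with one index in each half yields a factor $\nu$;
- a pair inside the last $k$ indices yields the constant $V$.

The result is therefore at most $(1+V)^k\int f^2d\rho_k$. The same bound holds for $I_2^2$. The Cauchy–Schwarz inequality now gives (6) for step functions.

A bounded Borel function is the limit of uniformly bounded step functions a.e. with respect to the sum of $\rho_k$ and the two $k$-dimensional marginals of $|m_{2k}|$ appearing in (6). So (6) extends to bounded Borel kernels by dominated convergence, and to all Borel kernels by monotone convergence.

The last assertion of the theorem follows from (1), (6) and the density of step functions in $L_2(\rho_k)$. This proves Theorem 3 and completes the proofs of Theorems 1 and 2. □
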